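# Oja's Algorithm for Tracking the Slow Modes of a Markov Chain from Path Intersections

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reduced model of a Markov chain is built from the values that a few slow eigenfunctions take along its trajectory. This paper shows that these values can sometimes be learned from a trajectory that visits a vanishing fraction of the $N$ states. The chain is finite and irreducible, and need not be reversible. Its invariant law is known, and its $k$ slow modes are assumed to be separated from the rest of the spectrum. Oja's algorithm, applied to block averages, then learns a moving-average filter that reproduces these modes in mean square. The number of blocks required is governed by the expected number of intersections of two paths.

Let $\sigma_j$ be the singular values of $I-P$ in increasing order. Consider a transitive chain with comparable nonzero slow rates, either reversible with a fixed relative eigengap, or with a sufficiently large singular value gap. For fixed $k$, accuracy and confidence, a trajectory of length $T_*=\sigma_2\sum_{j\ge2}\sigma_j^{-2}$ suffices up to logarithmic factors. Order $T_*$ is also necessary, provided $T_*$ is large compared with the relaxation time and the filter's window is of the order of that time. For a two-cluster chain with spectral gap $N^{-\alpha}$, $0<\alpha<1/2$, about $N^{1-\alpha}$ steps of one trajectory suffice, while every method based on independent transitions needs order $N$.

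*AMS Subject Classification:* 60J10, 60J22, 62L20, 62M05, 05C85

*Key words:* Oja's algorithm, stochastic approximation, non-reversible Markov chains, spectral clustering, intersections of random walks.

## 1 Introduction

The eigenfunctions of a transition matrix $P$ with eigenvalues near one vary slowly along the chain $\boldsymbol X$. Their signs indicate the cluster that the chain occupies, and their values serve as the state of a reduced model.

Borkar and Meyn [5] proposed to compute these functions on-line by Oja's algorithm [16]. They treated reversible chains, and asked about non-reversible chains, variance reduction, and functions of $P$ that could replace their choice $P^2$. They also found that learning from a trajectory was much slower than *split sampling*, in which transitions are drawn independently.

Finite-sample guarantees have since been obtained for Oja's algorithm with independent data [3,12] and Markovian data [13]. For a single trajectory there are results on singular subspaces [21,22], block models [19] and the spectral gap [11]. The sample sizes in these last four papers are at least linear in $N$. This is to be expected when the goal is a table of an eigenvector at every state.

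Model reduction needs less than a table: it needs the signal $v(X(t))$. We ask how long a trajectory must be in order to learn a filter that recovers this signal from the recent past of the chain. We call this problem *tracking*. Assuming that the invariant law is known, we obtain three results.

(i) Under a separation condition on the slow subspace, Oja's algorithm on block averages solves the tracking problem. Its sample size depends on an intersection count $\chi$, and on $N$ otherwise only through logarithms (Theorem 2.1). Neither reversibility nor aperiodicity is needed.

(ii) For transitive chains satisfying the gap conditions of Section 3 or 4, this sample size is
$$T_*=\sigma_2\sum_{j\ge2}\sigma_j^{-2}\tag{1}$$
up to logarithms, when $k$, the gap parameters, the accuracy and the confidence are fixed. If $T_*$ is large compared with the relaxation time, then every algorithm needs order $T_*$ steps to learn a filter with a window of that order (Corollary 5.3).

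(iii) For a two-cluster chain, every algorithm based on split sampling needs polynomially more samples than Oja's algorithm needs from one trajectory (Proposition 6.1).

Slow mixing can therefore help. A slow mode is nearly constant on a long stretch of the path, so one common state relates two entire stretches.

Several ingredients have precedents. Collisions of walks underlie sublinear algorithms for expansion testing [9] and clustering [8], but those algorithms launch many walks from vertices of their choice. Intersections are used to estimate graph parameters in [4]. For lazy reversible transitive chains, the sum in (1) is comparable to the square of the intersection time [17]. In principal component analysis, scores can be estimable when loadings are not [1]. Block averages resemble eligibility traces [20].

Section 2 presents the algorithm and its convergence. Sections 3 and 4 verify the separation condition for graphs and for non-reversible chains. The lower bound is proved in Section 5. Section 6 gives examples and Section 7 concludes.

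## 2 Block Averages & Oja's Algorithm

Let $P$ be irreducible on $\mathsf X=\{1,\dots,N\}$, with invariant law $\pi$ and $\pi_*=\min_x\pi(x)$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\pi)$. Adjoints are denoted by $\dagger$, so $P^\dagger$ is the time reversal.

The singular values of $I-P$ are $0=\sigma_1<\sigma_2\le\dots\le\sigma_N$. As in [7], the relaxation time is $t_{\rm rel}=1/\sigma_2$. The largest mean hitting time is $t_{\rm hit}$.

Fix a power of two $\ell\ge2$. The function of $P$ that we use is $M=S^2$, where
$$S=S_\ell=\frac1\ell\sum_{s=0}^{\ell-1}P^s .$$
The intersection count is
$$\chi=\max_x\max\Big\{\sum_y\frac{S(x,y)^2}{\pi(y)},\ \sum_y\frac{S^\dagger(x,y)^2}{\pi(y)}\Big\}\ \ge1 .\tag{2}$$
The first sum is $\ell^{-2}$ times the expected number of intersections of two independent paths of $\ell$ states from $x$, an intersection at $y$ having weight $1/\pi(y)$.

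**The algorithm.** A *block* is a stretch of $2\ell-1$ consecutive states. If its center is at time $t$, set
$$\xi^\pm(x)=\frac1{\ell\,\pi(x)}\sum_{s=0}^{\ell-1}\mathbf 1\{X(t\pm s)=x\},\qquad Ag=\langle\xi^+,g\rangle\,\xi^- .$$
Let $A(j)$ be this matrix for the $j$th block. The $N\times k$ matrix $G$ evolves by
$$G(j+1)=G(j)+aA(j)G(j).\tag{3}$$
Thus the rows of $G$ are averaged over the right half of the block, and the result is added, with weights, to the rows met in the left half. Only the column space matters, so we omit Oja's normalization.

The entries of $G(0)$ are independent, with law $N(0,1/\pi(x))$ in row $x$. A row is generated when its state is first met, so $G$ needs $k$ stored numbers per visited state.

As in [21], we leave gaps in the data. Before each block we wait for a sum of $J$ independent times, each uniform on $\{0,\dots,\lceil4t_{\rm rel}\rceil-1\}$.

**The separation condition.** Let $1\le k<N$.

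**(A)** There is a decomposition $\mathbb R^N=W\oplus W'$ into $P$-invariant subspaces with $\dim W=k$. They are orthogonal for an inner product $(\cdot,\cdot)_\circ$ satisfying $\|f\|\le\|f\|_\circ\le\kappa\|f\|$. For some $b\ge0$ and $\Delta\in(0,1]$,
$$(v,Mv)_\circ\ge(b+\Delta)\|v\|_\circ^2\quad(v\in W),\qquad (f,Mf)_\circ\le b\|f\|_\circ^2\quad(f\in W').$$

For reversible $P$, an eigengap of $M$ gives (A) with $\kappa=1$.

**The error criterion.** A *decoder* is a map $\psi\colon\mathsf X^\ell\to\mathbb R^k$. Let $\boldsymbol X'$ be a stationary copy of the chain, independent of the training data. The tracking error for $v$ is
$$\mathcal E(v)=\min_{u\in\mathbb R^k}\mathsf E\Big[\big(v(X'(\ell-1))-u^{\rm T}\psi(X'(0),\dots,X'(\ell-1))\big)^2\Big],\tag{4}$$
where the expectation is over $\boldsymbol X'$. The minimum accounts for the arbitrary basis of a learned subspace.

**Theorem 2.1** *Suppose that (A) holds, and fix $\varepsilon,\delta\in(0,1)$. With $\rho$ as specified below, set*
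$$K=\frac{4\kappa}\Delta,\qquad L=\log\frac{KN}{\varepsilon\delta},\qquad n=\Big\lceil\frac{10^6k^4K^4L^2\rho}{\Delta^2\varepsilon^2\delta}\Big\rceil,\qquad a=\frac{80kL}{\Delta n},\qquad J=\Big\lceil\log_2\frac{4n}{\delta\pi_*}\Big\rceil .$$
*Then $2n$ iterations of (3) use at most $4n(\ell+2Jt_{\rm rel})$ steps of the chain. From any initial state, each of the following holds with probability at least $1-\delta$.*

(i) Tracking: *Let $\rho=10K\chi/\varepsilon^2$. Let $h$ be the largest power of two not exceeding $\max(1,\varepsilon^2\ell/K)$, and let $\psi$ average the rows of $G(2n)$ over the last $h$ states. Then $\mathcal E(v)\le4\varepsilon^2\|v\|^2$ for all $v\in W$.*

(ii) Recovery in $L_2(\pi)$: *Let $\rho=2(1+t_{\rm hit}/\ell)$. Then every $v\in W$ is within $\varepsilon\|v\|$ of the column space of $G(2n)$.*

The noise in (3) can be very large in $L_2(\pi)$, but most of it disappears when averaged along a path. The proof therefore works in the norm of the filter's output. We treat both parts together, taking $h=1$ in (ii).

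### 2.1 A weak norm

Define
$$[g]_h^2=\mathsf E\Big[\Big(\frac1h\sum_{s=0}^{h-1}g(X'(s))\Big)^2\Big],\qquad \|g\|_-^2=(1-\pi_*)[g]_h^2+\pi_*\|g\|^2 .$$
The last term only ensures positive definiteness. Both quantities are unchanged by time reversal. Jensen's inequality, and the fact that $h$ divides $\ell$, give
$$\|Mg\|\le\|Sg\|\le[g]_\ell\le[g]_h\le\|g\|_-\le\|g\| .\tag{5}$$

**Lemma 2.2** *For a stationary block, $\mathsf E A=M$ and $\mathsf E\|Ag\|_-^2\le\rho\|g\|_-^2$.*

**Proof** The two halves are independent given the central state. Hence $\mathsf E\langle f,Ag\rangle=\langle S^\dagger f,Sg\rangle=\langle f,Mg\rangle$. Also $\mathsf E\langle\xi^+,g\rangle^2=[g]_\ell^2$, so it suffices to bound the conditional mean of $\|\xi^-\|_-^2$ by $\rho$. We do this for $\xi=\xi^+$. The bounds involve only $\chi$ and the diagonal of $S$, which are the same for $P^\dagger$.

In case (i), non-negativity of $\xi$ gives
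$$[\xi]_h^2\le2\langle\xi,S_h\xi\rangle\le\frac{2\ell}h\langle\xi,S\xi\rangle=\frac2{h\ell}\sum_{0\le s,t<\ell}\frac{S(X(s),X(t))}{\pi(X(t))}.$$
Given $X(s)=y$, the sum over $t\ge s$ has mean at most $\ell\sum_zS(y,z)^2/\pi(z)\le\ell\chi$. Given $X(t)=y$, the sum over $s>t$ has mean at most $\ell\sum_zS(y,z)S^\dagger(y,z)/\pi(z)\le\ell\chi$, by Cauchy–Schwarz. Since $\pi_*\|\xi\|^2\le1$ and $\ell/h\le2K/\varepsilon^2$,
$$\mathsf E_x\|\xi\|_-^2\le4\chi\ell/h+1\le\rho .$$

In case (ii) the same expansion gives $\mathsf E_x\|\xi\|^2\le2\max_yS(y,y)/\pi(y)$. Start at $y$ and stop at the first visit to $y$ at or after time $\ell$. By the occupation identity [2, Ch. 2], the mean number of visits to $y$ before stopping is $\pi(y)$ times the mean stopping time. Hence $\ell S(y,y)\le\pi(y)(\ell+t_{\rm hit})$. ∎

Condition (A) can be transferred to the weak norm.

**Lemma 2.3** *There is an inner product $(\cdot,\cdot)$, with norm $|\cdot|$, for which $W\perp W'$ and $\|g\|_-\le|g|\le K\|g\|_-$. Moreover, for $v\in W$ and $f\in W'$,*
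$$\|v\|\le|v|,\qquad (v,Mv)\ge(b+\Delta)|v|^2,\qquad (f,Mf)\le(b+\Delta/2)|f|^2 .$$

**Proof** For $g=v+f$ set $|g|^2=2\Delta^{-2}\|Mg\|_\circ^2+2\|f\|_-^2$. Orthogonality and the bound on $(v,Mv)$ follow from (A). By (A) and (5),
$$\|v\|\le\Delta^{-1}\|Mv\|_\circ\le\Delta^{-1}\|Mg\|_\circ\le(\kappa/\Delta)\|g\|_- .$$
This gives $\|v\|\le|v|$ and $\|g\|_-\le\|v\|+\|f\|_-\le|g|$. It also gives $\|f\|_-\le2(\kappa/\Delta)\|g\|_-$, so that $|g|^2\le10(\kappa/\Delta)^2\|g\|_-^2$. Finally,
$$(f,Mf)\le2b\Delta^{-2}\|Mf\|_\circ^2+2\|f\|_-\|Mf\|_\circ\le(b+\Delta/2)|f|^2 .\qquad∎$$

The reversed chain satisfies (A) with the same constants. Indeed, write $(f,g)_\circ=\langle f,\Xi g\rangle$. Use the inner product $\kappa^2\langle f,\Xi^{-1}g\rangle$ and the subspaces $\Xi W$ and $\Xi W'$, which are the $L_2(\pi)$-orthogonal complements of $W'$ and $W$. The inequalities carry over because $\langle\Xi g,\Xi^{-1}M^\dagger\Xi g\rangle=(g,Mg)_\circ$.

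The matrix of a reversed block is $A^\dagger$. Both lemmas therefore apply to $A^\dagger$, with a norm that we denote by $|\cdot|_\dagger$.

### 2.2 Convergence for independent blocks

**Proposition 2.4** *Suppose that the blocks are independent and stationary. With probability at least $1-3\delta/4$, for each $v\in W$ there is $g$ in the column space of $G(2n)$ with $\|v-g\|_-\le\varepsilon\|v\|$.*

The proof uses exterior powers, as in the theory of random matrix products [6]. The treatment of the random start through the adjoint product follows an idea of [12].

**Proof** *Step 1: a recursion for one vector.* Each inner product on $\mathbb R^N$ induces one on $\bigwedge^k\mathbb R^N$, denoted by the same symbol. Put
$$D(A)(g_1\wedge\dots\wedge g_k)=\sum_ig_1\wedge\dots\wedge Ag_i\wedge\dots\wedge g_k .$$
Since $A$ has rank one, $\bigwedge^k(I+aA)=I+aD(A)$. This map is invertible because $\langle\xi^+,\xi^-\rangle\ge0$.

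The two lemmas give $\mathsf E|Ag|^2\le K^2\rho|g|^2$. Such a bound is preserved on tensoring with the identity. Minkowski's inequality then yields
$$\mathsf E|D(A)\omega|^2\le\beta|\omega|^2,\qquad \beta:=k^2K^2\rho .$$
The choice of parameters ensures that
$$\zeta:=a^2\beta n\le\frac{\varepsilon^2\delta}{96K^2},\qquad a\Delta n=80kL,\qquad a\beta\le\frac\Delta2 .\tag{6}$$

Let $e$ span $\bigwedge^kW$, with $|e|=1$, and let $\omega^\perp$ be the component of $\omega$ orthogonal to $e$ for $(\cdot,\cdot)$. Then $D(M)e=\mu e$, where $\mu=\operatorname{trace}(M|_W)\in(0,k]$, and $e^\perp$ is invariant.

The eigenvalues of the symmetric part of $D(M)$ are sums of $k$ eigenvalues of the symmetric part of $M$. On $e^\perp$ at least one of these comes from $W'$, so the sum is at most $\mu-\Delta/2$. Hence
$$|(I+aD(M))\omega^\perp|^2\le\big((1+a\mu)^2-a\Delta/2\big)|\omega^\perp|^2 .$$
Set $B_j=(I+aD(A(j)))/(1+a\mu)$ and $\bar B=\mathsf EB_j$. Since $(1+a\mu)^2\le2$,
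$$\bar Be=e,\qquad|\bar B\omega^\perp|^2\le(1-a\Delta/4)|\omega^\perp|^2,\qquad\mathsf E|(B_j-\bar B)\omega|^2\le a^2\beta|\omega|^2 .\tag{7}$$
We study the recursion $\omega_{j+1}=B_j\omega_j$.

*Step 2: local convergence.* Suppose that $\omega_0=e+\omega_0^\perp$ is deterministic, with $|\omega_0^\perp|\le1$. By (7), $\mathsf E|\omega_j|^2\le2\exp(2\zeta)<6$ for $j\le2n$. As $\bar B$ is a contraction, each iteration adds at most $6a^2\beta$ to the variance. Thus
$$\mathsf E|\omega_j-e|^2\le\exp(-a\Delta j/4)\,|\omega_0^\perp|^2+12\zeta,\qquad j\le2n .\tag{8}$$

*Step 3: the volume does not collapse.* Now let $\omega_0$ be the wedge product of the columns of $G(0)$, so that $\omega_j$ represents the column space of $G(j)$. Let $\Phi$ span $\bigwedge^k(\Xi W)$, with $|\Phi|_\dagger=1$, and put $\eta=B_0^\dagger\cdots B_{n-1}^\dagger\Phi$.

The reversed chain has the same $\mu$, so (8) applies to $\eta$. With probability at least $1-48\zeta$ we have $|\eta|_\dagger\ge1/2$, and consequently $\|\eta\|\ge K^{-k}/2$.

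The functional $\langle\Phi,\cdot\rangle$ vanishes on $e^\perp$, and $|\langle\Phi,e\rangle|\le\|\Phi\|\,\|e\|\le1$ by Lemma 2.3. Therefore
$$|\omega_n|\ge|\langle\Phi,\omega_n\rangle|=|\langle\eta,\omega_0\rangle| .$$
The vector $\eta$ is a wedge product of $k$ vectors and is independent of $G(0)$, whose columns are standard Gaussian in $L_2(\pi)$. Given $\eta$, the right side is distributed as $\|\eta\|\,|\det Z|$, where $Z$ is a $k\times k$ standard Gaussian matrix.

By Gram–Schmidt, $|\det Z|$ is a product of $k$ norms of standard Gaussian vectors. Each is below $\delta/(8k)$ with probability at most $\delta/(8k)$. So, with probability at least $1-\delta/4$,
$$|\omega_n|\ge\tfrac12\big(\delta/(8kK)\big)^k .\tag{9}$$

*Step 4: entry into the local region.* Put $s_j=|\omega_j^\perp|^2/|\omega_j|^2$. By (7),
$$Y_j=|\omega_j|^2\exp\Big(\frac{a\Delta}4\sum_{i<j}s_i-a^2\beta j\Big)$$
is a supermartingale. Hadamard's inequality gives $\mathsf EY_0\le(K^2N)^k$. Hence $Y_n\le8(K^2N)^k/\delta$ with probability at least $1-\delta/8$. When this and (9) hold,
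$$\frac{a\Delta}4\sum_{i<n}s_i\le1+\log\frac{32}\delta+k\log\frac{64K^4Nk^2}{\delta^2}\le9kL .$$
Since $a\Delta n/8=10kL$, some $i<n$ has $s_i\le1/2$.

The first such $i$ is a stopping time. Rescale $\omega_i$ so that its $e$-coordinate is one, and apply (8) to the remaining iterations. Since $s_{2n}$ is the squared distance from $e$ to the line through $\omega_{2n}$, its conditional mean is at most
$$\exp(-20kL)+12\zeta\le\varepsilon^2\delta/(4K^2).$$
Altogether, $s_{2n}\le\varepsilon^2/K^2$ with probability at least $1-3\delta/4$.

Finally, $1-s_{2n}$ is the product of the squared cosines of the principal angles between $W$ and the column space. Each $v\in W$ therefore has an approximation $g$ in that space with $\|v-g\|_-\le|v-g|\le\sqrt{s_{2n}}\,|v|\le\varepsilon\|v\|$. ∎

### 2.3 Proof of Theorem 2.1

Put $m=\lceil4t_{\rm rel}\rceil$. The identity $(I-P)S_m=(I-P^m)/m$ shows that $S_m$ has norm at most $1/2$ on functions of mean zero.

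Given the past, the first state of a block has law $S_m^J(x,\cdot)$ for some $x$. This law is within $2^{-J-1}\pi_*^{-1/2}$ of $\pi$ in total variation. The $2n$ blocks can thus be coupled with independent stationary blocks, with failure probability at most $\delta/4$. Each wait is at most $4Jt_{\rm rel}$, which gives the bound on the number of steps.

For $h=1$ the weak norm equals $\|\cdot\|$, so Proposition 2.4 proves (ii).

For (i), write $v\in W$ as $Mv'$ with $v'\in W$. By (A), $\|v'\|\le(\kappa/\Delta)\|v\|$, and hence $\|(I-P)v\|\le K\|v\|/(2\ell)$. For $s<h$,
$$\mathsf E\big[(v(X'(s))-v(X'(0)))^2\big]=2\langle v,(I-P^s)v\rangle\le\frac{sK}\ell\|v\|^2\le\varepsilon^2\|v\|^2 .$$
So the moving average of $v$ is within $\varepsilon\|v\|$ of its current value in root mean square. Replacing $v$ by the function $g$ of Proposition 2.4 adds at most $[v-g]_h\le\varepsilon\|v\|$. ∎

## 3 Spectral Graph Clustering

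Let $w$ be the symmetric weight matrix of a connected graph, and $P(x,y)=w_{xy}/\sum_zw_{xz}$. The chain is reversible, and $\pi$ is proportional to the weighted degree. The $\sigma_j$ are now the eigenvalues of $I-P$, with orthonormal eigenfunctions $\phi_j$. Define
$$T_*=\sigma_2\max_x\sum_{j\ge2}\frac{\phi_j(x)^2}{\sigma_j^2}.\tag{10}$$
Averaging over $\pi$ shows that $T_*\ge t_{\rm rel}$. On a vertex-transitive graph the sum does not depend on $x$, and (10) reduces to (1).

Below, $\tilde O(T)$ hides a polynomial in $k$, $R$, $1/\varepsilon$, $1/\delta$ and $\log(2T/\pi_*)$.

**Proposition 3.1** *Let $2\le k<N$ and $R\ge1$. Suppose that*
$$\sigma_k\le\min(1,R\sigma_2),\qquad\sigma_{k+1}\ge(1+1/R)\sigma_k .$$
*Take $\ell\in[4Rt_{\rm rel},8Rt_{\rm rel}]$ and $W=\operatorname{span}(\phi_1,\dots,\phi_k)$. Then Theorem 2.1 gives tracking in $\tilde O(T_*)$ steps, and recovery in $L_2(\pi)$ in $\tilde O(t_{\rm hit}+t_{\rm rel})$ steps.*

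**Proof** The eigenvalues of $S$ are $s(\sigma_j)$, where $s(\sigma)=(1-(1-\sigma)^\ell)/(\ell\sigma)$ and $s(0)=1$. This function decreases on $[0,1]$. Since $\ell$ is even, $0\le s(\sigma)\le1/(\ell\sigma)$ on $(0,2]$.

We have $4R\le\ell\sigma_k\le8R^2$. For $i\le k<j$ it follows that
$$s(\sigma_i)\ge\frac{1-1/(4R)}{\ell\sigma_k},\qquad s(\sigma_j)\le\frac{1-1/(2R)}{\ell\sigma_k}.$$
Thus (A) holds with $\kappa=1$ and $\Delta=1/(256R^5)$. Also
$$\chi=\max_x\sum_js(\sigma_j)^2\phi_j(x)^2\le2T_*/t_{\rm rel}.\qquad∎$$

Since $\sum_j\phi_j(x)^2=1/\pi(x)$, we have
$$T_*\le t_{\rm rel}\max_x\sum_{j=2}^k\phi_j(x)^2+\frac1{\pi_*\sigma_{k+1}^2t_{\rm rel}} .$$
Suppose that the degrees are comparable, that $k$ and the slow eigenfunctions are bounded, and that $\sigma_{k+1}$ is bounded below. Then $T_*=O(t_{\rm rel}+N/t_{\rm rel})$. This bound improves as mixing slows, until $t_{\rm rel}$ reaches $\sqrt N$.

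Tracking also identifies the current side of the spectral cut. For any $c>0$, the best combination of outputs in (4) has a different sign from $\phi_2(X'(\ell-1))$ with probability at most $\pi\{|\phi_2|<c\}+4\varepsilon^2/c^2$.

## 4 Spectral Decomposition of a Non-Reversible Chain

Without reversibility, the constant $\kappa$ could be large. A gap in the singular values prevents this.

**Proposition 4.1** *Let $P$ be irreducible, $2\le k<N$ and $R\ge1$. Suppose that*
$$\sigma_k\le R\sigma_2,\qquad\sigma_{k+1}\ge2\cdot10^6\,\sigma_k .$$
*Take $\ell$ with $\ell\sigma_k\in[\tfrac12 10^{-4},10^{-4}]$. Then (A) holds with $\kappa=2$ and $\Delta=1/2$. The projection onto $W$ along $W'$ is within $1/7$ of the orthogonal projection $Q$ onto the first $k$ right singular vectors of $I-P$.*

*Theorem 2.1 gives tracking in $\tilde O(\chi t_{\rm rel})$ steps, and recovery in $L_2(\pi)$ in $\tilde O(t_{\rm hit}+t_{\rm rel})$ steps.*

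**Proof** Put $\eta=1/100$, so that $\ell\sigma_k\le\eta^2$ and $\ell\sigma_{k+1}\ge1/\eta$. An admissible $\ell\ge2$ exists because $\sigma_{k+1}\le2$.

Since $S$ is a contraction, each $v$ in the range of $Q$ satisfies
$$\|S^\dagger v-v\|^2\le2\langle v,v-Sv\rangle\le\ell\sigma_k\|v\|^2 .$$
Hence $\|QS-Q\|\le\eta$. Also $\|(I-Q)S\|\le\|(I-P)S\|/\sigma_{k+1}\le2\eta$. It follows that $\|S-Q\|\le3\eta$ and $\|M-Q\|\le6\eta$.

Let $\tilde Q$ be the Riesz projection of $M$ for the circle $|z-1|=1/2$. It is real and commutes with $P$. The resolvent of $Q$ has norm at most two on this circle, so
$$\|\tilde Q-Q\|\le\frac{12\eta}{1-12\eta}<\frac17,\qquad\|M-\tilde Q\|<\frac14 .$$
Thus $\tilde Q$ has rank $k$. Let $W$ and $W'$ be its range and kernel, and set $\|f\|_\circ^2=2\|\tilde Qf\|^2+2\|f-\tilde Qf\|^2$. Then (A) holds with $b=1/4$, $\Delta=1/2$ and $\kappa=2$. The sample sizes follow from $\eta^2t_{\rm rel}/(2R)\le\ell\le t_{\rm rel}$. ∎

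## 5 Path Intersections & Optimality

A chain is *transitive* if the permutations that preserve $P$ act transitively on $\mathsf X$. Then $\pi$ is uniform, and $\chi=\|S\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm.

Suppose that the states are renamed by a uniformly random permutation. A *learner* knows $P$ but not this permutation. It sees $T$ renamed states of a stationary trajectory and returns a decoder acting on renamed states. The learner may be randomized, and the decoder may be nonlinear.

**Theorem 5.1** *Let $P$ be transitive, and let $v$ have mean zero and norm one. Any learner with $\mathsf E[\mathcal E(v)]\le1/2$ must use*
$$T\ge\ell\Big(\frac{\chi}{2^{20}k}-3k\Big).$$

We first bound the probability that two paths meet. The first half of the argument is Salisbury's [18]; see also [14].

**Lemma 5.2** *For a transitive chain, two independent stationary paths of $\ell$ states have a common state with probability $p\le2^{16}/\chi$.*

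**Proof** Call the paths $X$ and $X'$. Let $a_{st}$ indicate that $(s,t)$ is the lexicographically first pair in $[0,\ell)^2$ with $X(s)=X'(t)$.

The dual form of Doob's inequality states that $\|\sum_s\mathsf E[Z_s|\mathcal F_s]\|_2\le2\|\sum_sZ_s\|_2$, for non-negative $Z_s$ and monotone $\sigma$-fields $\mathcal F_s$. Condition $a_{st}$ on $X'$ and the past of $X$ at time $s$, and then on $X'$ and the future of $X$ at time $s$. Repeat with the roles of the paths exchanged. The Markov property and four applications of the inequality give
$$\Big\|\sum_{s,t}\mathsf E[a_{st}\mid X(s),X'(t)]\Big\|_2\le16\sqrt p .$$
By transitivity the summand is $q(s,t)\mathbf 1\{X(s)=X'(t)\}$, with $q\ge0$ and $\sum q(s,t)=Np$.

Extend both paths in time, and add the $4\ell^2$ copies of this sum obtained from time shifts in $[0,2\ell)^2$. The result dominates $Np\,\mathcal I$, where $\mathcal I$ counts the intersections with times in $[\ell,2\ell)^2$. By stationarity,
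$$\sqrt p\,\|N\mathcal I/\ell^2\|_2\le64 .$$

The variable $N\mathcal I/\ell^2$ is the inner product of two independent copies of $\xi^+$. Its $L_2$ norm is therefore $\|\Sigma\|_F$, where
$$\Sigma=\frac1\ell I+\frac1{\ell^2}\sum_{s=1}^{\ell-1}(\ell-s)\big(P^s+(P^\dagger)^s\big)$$
is the second moment operator of $\xi^+$. Entrywise, $\Sigma\ge S_{\ell/2}/4$. Since $S=\tfrac12(I+P^{\ell/2})S_{\ell/2}$, we get $\sqrt\chi\le4\|\Sigma\|_F$, and the bound follows. ∎

**Proof of Theorem 5.1** Draw $4k$ independent stationary test paths of $\ell$ states. Let $f_i$ be the value of $v$ at the end of the $i$th path. Let $H$ be the orthogonal projection of $\mathbb R^{4k}$ onto the span of the $k$ vectors of decoder outputs. The minimizer in (4) fits these data no better than least squares, so
$$\mathsf E[\mathcal E(v)]\ge1-\frac1{4k}\mathsf E[f^{\rm T}Hf].\tag{11}$$

The *pattern* of a list of states records which entries are equal. Given all the paths, the observed names are a uniformly random injective labeling of the classes of their joint pattern. The conditional mean of $H$ is thus a function $\bar H$ of that pattern, with $0\preceq\bar H\preceq I$ and trace at most $k$. Set $\bar H=0$ on patterns that cannot occur.

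Let $\mathcal D$ be the event that the training path and the test paths are pairwise disjoint. On $\mathcal D$, the joint pattern is the disjoint union $\mathcal P$ of the individual patterns. By transitivity, the endpoint of a path is independent of its own pattern. So the $f_i$ are independent of each other and of $\mathcal P$, and $\mathsf E[f^{\rm T}\bar H(\mathcal P)f]\le k$.

Applying one symmetry to all paths preserves their law and the event $\mathcal D$. Hence $\mathsf E[f_i^2\mathbf 1_{\mathcal D^c}]=\mathsf P(\mathcal D^c)$, and (11) gives
$$\mathsf E[\mathcal E(v)]\ge3/4-\mathsf P(\mathcal D^c).$$
Cutting the training path into pieces of at most $\ell$ states shows that $\mathsf P(\mathcal D^c)\le4kp\,(T/\ell+3k)$. Lemma 5.2 completes the proof. ∎

**Corollary 5.3** *Let $P$ be transitive and satisfy the hypotheses of Proposition 3.1 or 4.1, with the corresponding $\ell$. Define $T_*$ by (1). Oja's algorithm tracks $W$ after $\tilde O(T_*)$ steps.*

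*There are $c,C>0$, depending only on $k$ and $R$, with the following property. If $T_*\ge Ct_{\rm rel}$, then every learner needs at least $cT_*$ steps to achieve $\mathsf E[\mathcal E(v)]\le1/2$ for any given unit vector $v\in W$ of mean zero.*

**Proof** We claim that
$$\frac14\sum_j(1+\ell\sigma_j)^{-2}\le\chi\le9\sum_j(1+\ell\sigma_j)^{-2}.\tag{12}$$
Since $\|S(I-P)\|\le2/\ell$, the image under $S$ of the $j$th left singular vector of $I-P$ has norm at most $\min(1,2/(\ell\sigma_j))$. This gives the upper bound.

For the lower bound, let $U=(I+(\ell-1)(I-P))^{-1}=\ell^{-1}\sum_{s\ge0}(1-1/\ell)^sP^s$. Entrywise, $U\le\sum_{i\ge0}\exp(-i)P^{i\ell}S$, so $\|U\|_F\le2\|S\|_F$. By Weyl's inequality, the $j$th smallest singular value of $U^{-1}$ is at most $1+\ell\sigma_j$. This proves (12).

In both propositions, $\ell/t_{\rm rel}$ is bounded above and below by constant multiples of powers of $R$. By (12), so is $\chi t_{\rm rel}/T_*$. Now apply the propositions and Theorem 5.1. ∎

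## 6 Examples

### 6.1 Random walk on a torus

Consider simple random walk on $\mathbb Z_m^d$, with $d\ge3$ fixed, $m$ large and $N=m^d$. The eigenvalue of $I-P$ at frequency $j\in(-m/2,m/2]^d$ is $d^{-1}\sum_i(1-\cos(2\pi j_i/m))\asymp|j|^2/m^2$.

Proposition 3.1 applies with $k=2d+1$ and $R=1$. The nonconstant slow modes are the sines and cosines of the coordinates. Summing $m^2|j|^{-4}$ over $j\ne0$ gives the following orders.

| Dimension | $t_{\rm rel}$ | $T_*$ | $t_{\rm hit}$ |
|---|---|---|---|
| $d=3$ | $N^{2/3}$ | $N^{2/3}$ | $N$ |
| $d=4$ | $N^{1/2}$ | $N^{1/2}\log N$ | $N$ |
| $d\ge5$ | $N^{2/d}$ | $N^{1-2/d}$ | $N$ |

The algorithm sees only arbitrary names of states, and meets a vanishing fraction of them. It nevertheless learns to track these coordinates of the walker, up to a linear change of basis. For $d\ge4$, Corollary 5.3 shows that its sample size is optimal up to logarithms.

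### 6.2 Two clusters and split sampling

Let $\theta\in\{\pm1\}^N$ have sum zero, and let
$$P(x,y)=\frac{1+\lambda\theta_x\theta_y}N,\qquad\lambda=1-N^{-\alpha},\qquad0<\alpha<\tfrac12 .$$
For large $N$, Proposition 3.1 applies with $k=2$, $R=1$ and $\ell\asymp N^\alpha$. The cluster label $\theta$ is therefore tracked after $\tilde O(N^{1-\alpha})$ steps. Averaging $P$ with a cyclic shift inside each cluster gives a non-reversible chain with the same bound, by Proposition 4.1 and Corollary 5.3.

Independent transitions cannot match this. The proof is a second moment calculation of the kind used for block models in [15].

**Proposition 6.1** *Suppose that the learner of Section 5 instead receives $T\le N/16$ independent stationary transitions of the chain $P$ displayed above. There is a universal $c>0$ such that $\mathsf E[\mathcal E(\theta)]>1/2$ whenever $\ell\le c\sqrt N/k$.*

**Proof** After renaming, $\theta$ is uniform among balanced sign vectors. We use (11), in which the diagonal terms of $f^{\rm T}Hf$ sum to at most $k$.

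Let $\mathsf E_0$ refer to the law under which all training and test states are independent and uniform. Given $\theta$, the likelihood ratio $\Lambda_\theta$ is the product of $1+\lambda\theta_x\theta_y$ over all observed transitions. Let $x_i$ be the end of test path $i$. For $i\ne j$ put $\Lambda_{ij}=\mathsf E_\theta[\theta_{x_i}\theta_{x_j}\Lambda_\theta]$, the average being over $\theta$. Since $|H_{ij}|\le1$,
$$|\mathsf E[H_{ij}f_if_j]|\le(\mathsf E_0\Lambda_{ij}^2)^{1/2}.$$

Expand the square using an independent copy $\theta'$, with overlap $r=N^{-1}\sum_x\theta_x\theta'_x$. On each path, expand the two likelihoods over sets of edges. Such a set is determined by its vertices of odd degree, which form an arbitrary even subset of the time indices. Because $\theta$ and $\theta'$ are balanced, a term has nonzero mean only if its two edge sets coincide.

A training transition therefore contributes $1+\lambda^2r^2$. Test paths $i$ and $j$ each contribute at most $\sinh(\ell|r|)$ in absolute value, and every other test path at most $\cosh(\ell r)$. Hence
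$$\mathsf E_0\Lambda_{ij}^2\le\ell^2\,\mathsf E\big[r^2\exp\big((T+2k\ell^2)r^2\big)\big].$$

The overlap is the mean of $N/2$ draws without replacement from balanced signs. Hoeffding's inequality [10] gives $\mathsf P(|r|>u)\le2\exp(-Nu^2/4)$. For small $c$ we have $T+2k\ell^2\le N/8$, so the last display is $O(\ell^2/N)$. Thus (11) is at least $3/4-O(k\ell/\sqrt N)$, which exceeds $1/2$ for small $c$. ∎

## 7 Conclusions

Under a separation condition, Oja's algorithm on block averages learns to track the slow modes of a Markov chain, reversible or not, at a cost set by path intersections. In the transitive setting of Corollary 5.3 this cost is optimal up to logarithms. It can be far below the number of states and below the cost of split sampling.

The algorithm needs $\pi$ at the visited states, and its tuning uses bounds on the spectral parameters. The polynomial factors have not been optimized, and the lower bound is proved only for transitive chains. It would be useful to remove the need for $\pi$ and for gaps between blocks, and to obtain an equally sharp result when the slow rates lie on different scales.
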